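\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Ma}{\mathcal M_\alpha}
\newcommand{\Mr}{\mathcal M_\rho}

\title{Omnibus Two Sample Tests in High Dimension:\\ A Covering Criterion for Mixing Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a two sample test can detect every difference of fixed size between two mixing distributions in high dimension. The $p$ coordinates take values in $[0,1]$ and are attached to known sites in $\mathbb R^D$, or in a metric space with a fixed doubling constant. Differences are measured by the Wasserstein distance for the normalized $L^1$-norm. For a known sequence $r_t$, any two sets of coordinates more than $r_t$ apart have strong mixing coefficient, or maximal correlation, at most $e^{-t}$. Let $N$ denote covering numbers, and take $n\ge4$ observations per group at the 5\% level. Every fixed separation is uniformly detectable if and only if $p^{-1}\sum_{t\le\log(np)}N(A,r_t)\to\infty$, uniformly over sets $A$ containing any fixed fraction of the sites. In that case an energy distance permutation test built on blocks of many sizes is consistent. On a cubic lattice with a fixed mixing rate, four observations per group suffice if $\sum_t r_t^{-D}=\infty$. Otherwise there is a fixed separation at which every test has trivial worst-case power even with $e^p$ observations. If the series diverges, $r_1\ge2$, and the positions of the coordinates on the lattice are unknown, the sample size needed for a small fixed separation has order $\log p$.
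\end{abstract}

\section{Introduction}
Spectra, images and readings from sensor networks have many coordinates, and often only a few replicates are available from each population. Given independent samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_n\sim G$ of dimension $p$, the two sample problem is to test
\[
H_0:F=G\quad\text{versus}\quad H_A:F\ne G .
\]
In fixed dimension, tests based on the energy distance \cite{SR} or the maximum mean discrepancy \cite{Gretton} are omnibus. Both estimate
\begin{equation}\label{eq:ED}
\ED^k(F,G)=2E[k(X,Y)]-E[k(X,X')]-E[k(Y,Y')]
\end{equation}
for an interpoint dissimilarity $k$, where $X,X'\sim F$ and $Y,Y'\sim G$ are independent.

In the high dimensional low sample size (HDLSS) setting \cite{HMN}, $n$ is fixed and $p\to\infty$. Weak dependence between coordinates then has to make up for the lack of replicates. Zhu and Shao \cite{ZS} showed that the usual tests are no longer omnibus there, nor when $n$ grows slowly. Euclidean distances mainly detect differences in marginal means and variances, and the $L^1$-distance detects differences in univariate marginals. They closed by asking whether capturing all differences is intrinsically hard with limited samples, and what form a test reaching beyond the marginals would take. We study these questions in the following form.
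\begin{itemize}
\item[1.] How weak must the dependence be, and how large the sample, for some test to detect all differences of a given size?
\item[2.] When this is possible, can an interpoint distance permutation test do it?
\end{itemize}

We measure a difference by
\[
W(F,G)=\inf E\Big[\frac1p\sum_u|x_u-y_u|\Big],
\]
where the infimum is over couplings of $X\sim F$ and $Y\sim G$. By duality, $W$ is the largest difference in the mean of a feature that is 1-Lipschitz for the normalized $L^1$-norm. Such a feature may involve all coordinates jointly.

The coordinates are bounded and are indexed by sites in a doubling metric space, such as $\mathbb R^D$. We assume that two sets of sites more than $r_t$ apart have mixing coefficient at most $e^{-t}$, for $t=1,2,\dots$. The sets are arbitrary, so this is the interlaced mixing condition used for random fields \cite{Bradley}. Stationarity is not assumed. Our results are as follows.
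\begin{itemize}
\item[1.] Suppose the sites and the ranges $r_t$ are known. Omnibus testing is possible exactly when the sum of covering numbers $\sum_{t\le\log(np)}N(A,r_t)$ is of larger order than $p$ for every set $A$ containing a fixed fraction of the sites (Theorem \ref{thm:main} and Corollary \ref{cor:iff}). This covers irregular designs and every sample size large enough for a permutation test to reject. The positive half is attained by a permutation test of the form \eqref{eq:ED}. The negative half applies to all tests, even if $F$ is known.
\item[2.] On a $D$-dimensional cubic lattice with a fixed mixing rate, the criterion becomes a series test (Corollary \ref{cor:lattice}). If $\sum_t r_t^{-D}=\infty$, four observations per group suffice at the 5\% level. If not, $e^p$ observations are too few for some fixed separation. Thus geometric interlaced mixing allows omnibus HDLSS testing for sequences, but not for images.
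\item[3.] A test has to use the positions of the coordinates. On a lattice with a divergent series and $r_1\ge2$, hiding the positions raises the sample size for small separations from a constant to order $\log p$ (Theorem \ref{thm:unknown}).
\end{itemize}

The closest statistical work is that of Chakraborty and Zhang \cite{CZ}. Their distance compares the laws of prespecified groups of coordinates of bounded size, and they leave the choice of groups open. Our test is of this grouped type. We show that suitably placed groups control the whole joint law, and that this works whenever any test can work. Yan and Zhang \cite{YZ} identify the moments that isotropic kernels detect as $n$ grows polynomially in $p$; see also \cite{GS}. These papers analyze particular statistics, whereas our lower bound concerns all tests.

For binary data, $W$ is the $\bar d$-distance of ergodic theory. A stationary finite-state sequence is Bernoulli if it is absolutely regular \cite{FO} or strongly mixing at a superexponential rate \cite{Martin}. Its law can then be estimated in $\bar d$ from one path \cite{OW}, although equality of two such laws cannot be decided without a separation \cite{Ryabko}. We borrow block-by-block coupling from this literature. To our knowledge, the covering criterion and the matching constructions of blocks and alternatives are new.

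\subsection{Notation}
The sites form a metric space $(V,d)$ with $|V|=p$, and $n,p\ge2$. For $X=(x_u)_{u\in V}\in[0,1]^V$ and $U\subseteq V$, write $X_U=(x_u)_{u\in U}$. The distance $d(U,U')$ is the smallest distance between a site of $U$ and a site of $U'$, and is infinite if either set is empty. The covering number $N(A,r)$ is the least number of sets of diameter at most $r$ that partition $A$. For random elements $\xi$ and $\zeta$, let
\begin{align*}
\alpha(\xi,\zeta)&=\sup_{A,B}|P(\xi\in A,\zeta\in B)-P(\xi\in A)P(\zeta\in B)|,\\
\rho(\xi,\zeta)&=\sup_{f,h}\mathrm{corr}(f(\xi),h(\zeta)).
\end{align*}
Recall that $4\alpha\le\rho$. Total variation distance is denoted by $\TV$, the significance level by $\tau\in(0,1)$, and the uniform law on $[0,1]^V$ by $F_0$. Logarithms are natural.

\section{Block Distance Based Two Sample Tests}\label{sec:test}
We make one assumption on the sites and one on the dependence.

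\begin{assumption}\label{ass:sites}
For an integer $D\ge1$, every subset of $V$ of diameter $r$ can be partitioned into at most $2^D$ sets of diameter at most $r/2$.
\end{assumption}

Every finite subset of $\mathbb R^D$ with the maximum norm satisfies this assumption, which is in force throughout.

\begin{assumption}\label{ass:mix}
For given numbers $0<r_1\le r_2\le\cdots$, all integers $t\ge1$ and all $U,U'\subseteq V$,
\[
d(U,U')>r_t\quad\Longrightarrow\quad \alpha(X_U,X_{U'})\le e^{-t}.
\]
\end{assumption}

Let $\Ma$ be the class of laws on $[0,1]^V$ that satisfy Assumption \ref{ass:mix}. Let $\Mr\subseteq\Ma$ be the class obtained when $\alpha$ is replaced by $\rho$. We prove upper bounds over $\Ma$ and lower bounds over $\Mr$, so the criterion is the same for both. The choice $r_t\equiv\kappa$ gives $\kappa$-dependence.

After discretization, a block whose size is a small multiple of $t$ is almost independent, in total variation, of everything more than $r_t$ away. Blocks of one size may need such wide gaps that they cover very little of $V$. However, a sequential coupling only requires each block to be far from the \emph{earlier} ones. The gaps between large blocks can therefore be filled with smaller blocks, and so on. The next proposition shows that, apart from a small fraction of the sites, whatever is left over has small covering numbers.

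\begin{proposition}\label{prop:pack}
Let $\eta\in(0,1)$, $K=\lceil3\cdot2^{4D}/\eta\rceil$ and $0<g_0\le\cdots\le g_I$. There are disjoint blocks $B_1,\dots,B_m\subseteq V$, with levels $I\ge i_1\ge\cdots\ge i_m\ge0$, and a set $A\subseteq V$ such that
\begin{itemize}
\item[(i)] $1\le|B_j|\le2^{3D+i_j}$ for every $j$;
\item[(ii)] $d(B_j,B_1\cup\cdots\cup B_{j-1})>g_{i_j}$ for every $j$;
\item[(iii)] at most $\eta p$ sites lie outside $A\cup B_1\cup\cdots\cup B_m$;
\item[(iv)] $\sum_{i=0}^I2^iN(A,g_i)\le2(60K)^Dp$.
\end{itemize}
\end{proposition}

The proof is a greedy construction. For a target separation $\varepsilon\in(0,1)$, set
\begin{equation}\label{eq:const}
\eta=\varepsilon/4,\qquad q=\lceil8/\varepsilon\rceil,\qquad h_0=\lceil2^{3D+3}\log q\rceil,\qquad C_1=2+2(60K)^D .
\end{equation}
These constants depend only on $\varepsilon$ and $D$. Given integers $T\ge h\ge h_0$, let $I$ be the largest integer with $h2^I\le T$, and take the blocks of Proposition \ref{prop:pack} for the gaps $g_i=r_{h2^i}$.

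Divide $[0,1]$ into $q$ equal intervals, and let $\tilde x_u$ be the index of the interval containing $x_u$. The \emph{block distance} is
\begin{equation}\label{eq:k}
k(X,Y)=\frac1p\sum_{j=1}^m|B_j|\,q^{|B_j|}\,\mathbb I\{\tilde X_{B_j}\ne\tilde Y_{B_j}\}.
\end{equation}
Writing $\mathbf Z$ for the pooled sample, we estimate \eqref{eq:ED} without bias by
\[
\ED^k_n(\mathbf Z)=\frac2{n^2}\sum_{i,j}k(X_i,Y_j)-\frac2{n(n-1)}\sum_{i<j}\{k(X_i,X_j)+k(Y_i,Y_j)\}.
\]

\section{Power Analysis for Permutation Test}
The \emph{block test} rejects $H_0$ if at most a fraction $\tau$ of the $(2n)!$ permutations $\Gamma$ of the observations satisfy $\ED^k_n(\Gamma\mathbf Z)\ge\ED^k_n(\mathbf Z)$. By exchangeability it has level $\tau$ whenever $F=G$, with no mixing assumption. We call $n$ \emph{admissible} if $2/\binom{2n}{n}<\tau$. For $\tau=0.05$ this means $n\ge4$.

\subsection{Separated Alternatives}
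For $\mathcal M\in\{\Ma,\Mr\}$, the alternatives are
\[
H_A(\varepsilon,\mathcal M)=\{(F,G):F,G\in\mathcal M,\ W(F,G)\ge\varepsilon\}.
\]
Since $\sum_u\ED(F_u,G_u)\le2pW(F,G)$ for the univariate energy distance, the marginal differences that the $L^1$ test of \cite{ZS} detects consistently are separated in this sense. The difficulty of the problem is governed by the \emph{covering sum}
\begin{equation}\label{eq:S}
S_T(\delta)=\min_{A\subseteq V,\ |A|\ge\delta p}\ \frac1p\sum_{t=1}^TN(A,r_t),\qquad0<\delta\le1 .
\end{equation}
Note that $T/p\le S_T(\delta)\le T$.

\subsection{General Sites and Sample Sizes}
Our main theorem is nonasymptotic.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{ass:sites} holds, and let $T=\lfloor\log(np)\rfloor$.
\begin{itemize}
\item[1.] \emph{[\textbf{Consistency}]} Let $n$ be admissible, $\varepsilon\in(0,1)$ and $h\ge h_0$ an integer. If $S_T(\varepsilon/4)\ge C_1h$, then for every $(F,G)\in H_A(\varepsilon,\Ma)$ the block test rejects with probability at least
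\[
1-C_\tau\,\varepsilon^{-4}e^{-h/2},
\]
where $C_\tau$ depends only on $\tau$.
\item[2.] \emph{[\textbf{Trivial Power}]} Let $\delta\in(0,1]$ and $s\ge1$. If $S_T(\delta)\le s$, then for every test $\phi$, possibly randomized, there is $G\in\Mr$ with
\[
W(F_0,G)\ge\delta\exp(-74\cdot4^Ds/\delta)\qquad\text{and}\qquad E_{F_0,G}[\phi]\le E_{F_0,F_0}[\phi]+\frac1{np}.
\]
\end{itemize}
\end{thm}

\begin{corollary}\label{cor:iff}
Let $p\to\infty$ with $D$ and $\tau$ fixed. The sites, the ranges $r_t$ and the admissible sample size $n$ may all depend on $p$. With $T=\lfloor\log(np)\rfloor$, the following are equivalent.
\begin{itemize}
\item[(a)] $S_T(\delta)\to\infty$ for every $\delta\in(0,1]$.
\item[(b)] For every $\varepsilon\in(0,1)$ and a suitable sequence $h$, the power of the block test tends to one uniformly over $H_A(\varepsilon,\Ma)$.
\item[(c)] For every $\varepsilon\in(0,1)$ there are tests of level $\tau$ over $\Mr$ whose minimum power over $H_A(\varepsilon,\Mr)$ has lower limit greater than $\tau$.
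\end{itemize}
\end{corollary}

The same sum appears in both halves of the theorem for the following reason. If the greedy packing leaves many sites uncovered, it exhibits a large set with a small covering sum. On any such set we can build an alternative. Each site reads its value from a fixed random table, and the address contains one hidden selector for every $t$, shared within a region of diameter $r_t$. Sites more than $r_t$ away do not see the first $t$ selectors, which gives the mixing bound $e^{-t}$. The entropy spent on these selectors is proportional to $\sum_tN(A,r_t)$. When this is $O(p)$, the law can live on a set that is far from a typical uniform point, while a sample from it still looks uniform.

\begin{remark}
Boundedness can be replaced by a fixed bound on second moments. Apply the logistic function $\psi$ to each coordinate. This does not change the mixing coefficients. For every $b>0$ there is $L_b$ with $|x-y|\le L_b|\psi(x)-\psi(y)|+2(x^2+y^2)/b$, so a fixed separation remains a fixed separation.
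\end{remark}

\subsection{High Dimensional Low Sample Size on a Lattice}
Let $V=\{1,\dots,L\}^D$ with the maximum norm, so that $p=L^D$, and suppose $r_1\ge1$. A set of diameter at most $r\ge1$ has at most $(2r)^D$ sites, and $N(V,r)\le\lceil L/r\rceil^D$. Hence
\begin{equation}\label{eq:lattice}
\frac{\delta}{2^{D}}\sum_{t=1}^Tr_t^{-D}\ \le\ S_T(\delta)\ \le\ 2^D\Big(\sum_{t=1}^Tr_t^{-D}+\frac Tp\Big).
\end{equation}

\begin{corollary}\label{cor:lattice}
On the lattice, let $\tau=0.05$ and let the ranges $r_t\ge1$ not depend on $p$.
\begin{itemize}
\item[1.] \emph{[\textbf{Consistency}]} If $\sum_tr_t^{-D}=\infty$, then for every $\varepsilon\in(0,1)$ the block test with $n=4$ and suitable $h$ has power tending to one uniformly over $H_A(\varepsilon,\Ma)$.
\item[2.] \emph{[\textbf{Trivial Power}]} If $\sum_tr_t^{-D}<\infty$, there is $\varepsilon>0$ such that for all $p$ and all $n\le e^p$, every test of level $\tau$ has minimum power at most $\tau+1/(np)$ over $H_A(\varepsilon,\Mr)$.
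\end{itemize}
\end{corollary}

Since $S_T(\delta)\ge T/p$, a sample of size $e^{Cp}$ with $C=C(\varepsilon,D)$ always gives power $0.95$. For a fixed mixing rate and a small fixed separation, the required sample size is therefore either bounded or exponential in $p$. Table \ref{tab} lists some examples. Its last row follows from Corollary \ref{cor:iff} and \eqref{eq:lattice}. For comparison, the HDLSS expansions in \cite{ZS} allow $\kappa$-dependent sequences with $\kappa=o(\sqrt p)$, while omnibus testing with fixed $n$ requires $\kappa=o(\log p)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
Mixing rate at distance $g$ & $r_t$ & Omnibus testing is possible\\ \hline\hline
$\exp(-g^\theta)$, $\theta>0$ & $t^{1/\theta}$ & with fixed $n$ iff $\theta\ge D$\\ \hline
$\exp\{-\Theta(g^D/\log^\theta g)\}$, $\theta\ge0$ & $\{t\log^\theta(t+2)\}^{1/D}$ & with fixed $n$ iff $\theta\le1$\\ \hline
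$\kappa$-dependence, $1\le\kappa\le L$ & $\kappa$ & iff $\kappa^D=o(\log(np))$\\ \hline
\end{tabular}
\caption{The criterion on the $D$-dimensional lattice, for admissible $n$.}\label{tab}
\end{table}

\subsection{Unknown Positions}
Now suppose that the coordinates of all observations have been rearranged by one unknown permutation.

\begin{thm}\label{thm:unknown}
On the lattice, let the ranges be fixed, with $r_1\ge2$ and $\sum_tr_t^{-D}=\infty$.
\begin{itemize}
\item[1.] \emph{[\textbf{Consistency}]} For every $\varepsilon\in(0,1)$ there is $C$, not depending on $p$, with the following property. If $n\ge C\log p$, some test of $H_0$ against $H_A(\varepsilon,\Ma)$ has both error probabilities at most $1/p$ under every rearrangement.
\item[2.] \emph{[\textbf{Trivial Power}]} If $2^n=o(p)$, every sequence of tests of level $\tau$ has power at most $\tau+o(1)$ against some rearranged pair from $H_A(1/13,\Mr)$.
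\end{itemize}
\end{thm}

The distances studied in \cite{ZS} are symmetric in the coordinates. For any test built on such distances, part 2 applies without rearranging the data.

\section{Discussions \& Conclusion}
For bounded coordinates with interlaced mixing on a doubling space, the covering sum decides whether omnibus two sample testing is possible. Two conclusions follow.

1) Interpoint distance permutation tests are not inherently limited to marginals. Whenever some test can detect every fixed Wasserstein separation over the mixing class, the block test can do so too.

2) There is also an intrinsic difficulty, as suspected in \cite{ZS}. On a lattice of dimension at least two, geometric decay of all maximal correlations still leaves alternatives that need exponentially many observations. An omnibus guarantee for small samples of images must therefore rest on more than geometric mixing.

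Some questions remain. The blocks depend on the ranges $r_t$ and on $\varepsilon$, and an adaptive choice would be useful. We have not optimized the constants or studied the test numerically, and the two halves of Theorem \ref{thm:main} do not give matching rates when $\varepsilon\to0$. Finally, our alternatives are nonstationary and unstructured, so narrower models may be easier to test.

\appendix
\section{Technical Details}
We use two published facts.

\smallskip\noindent
\textbf{(F1)} \cite[Section 5]{Bradley}. If the pairs $(\xi_j,\zeta_j)$ are independent, then
\[
\alpha\big((\xi_j)_j,(\zeta_j)_j\big)\le\sum_j\alpha(\xi_j,\zeta_j),\qquad\rho\big((\xi_j)_j,(\zeta_j)_j\big)=\max_j\rho(\xi_j,\zeta_j).
\]

\noindent
\textbf{(F2)} The matrix Chernoff bound \cite[Theorem 1.1]{Tropp}, which goes back to \cite{AW}. Let $Q_j$ be finitely many independent positive semidefinite matrices of dimension $\nu$, with $\|Q_j\|\le R$. If $x>0$ and $x\ge2e\|\sum_jEQ_j\|$, then $P(\|\sum_jQ_j\|\ge x)\le\nu\,2^{-x/R}$.

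\subsection{Proof of Proposition \ref{prop:pack}}
The construction combines packing at successively smaller scales, as in the Swiss cheese argument of \cite{LL}, with the thin shells of region growing \cite{LR}. Put $\Lambda=2^D$. By Assumption \ref{ass:sites}, a set of diameter at most $2^jr$ splits into at most $\Lambda^j$ sets of diameter at most $r$.

We run through the levels $i=I,I-1,\dots,0$. We keep a set $R$ of \emph{active} sites, initially $V$, and a set $M$ of \emph{markers}, initially empty. A site leaves $R$ when it is placed in a block or discarded. Blocks are numbered in order of creation and are called light or heavy. We maintain two properties.
\begin{itemize}
\item[(a)] A light block of level $i$ is at distance more than $g_i$ from $R$.
\item[(b)] A heavy block contains one marker. For some $\ell>0$, it has diameter at most $3\ell$ and is at distance more than $\ell/K$ from $R$.
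\end{itemize}
Fix the current level $i$ and write $g=g_i$. These properties imply that
\begin{equation}\label{eq:clear}
\text{an active site $u$ with $d(u,M)>4Kg$ is more than $g$ away from every existing block.}
\end{equation}
For light blocks this follows from (a), since their levels are at least $i$. If $u$ were within $g$ of a heavy block, then (b) would give $\ell<Kg$. The marker of that block would then be within $g+3\ell\le4Kg$ of $u$.

Call an active site $u$ \emph{remote} if $d(u,M)>14Kg$.

\emph{Step 1: heavy blocks.} Suppose some remote site $u$ has at least $2^i$ active sites within distance $2Kg$. Let $P$ be the set of these sites and put $\ell=4Kg$, so that $P$ has diameter at most $\ell$. Let $P^+$ consist of the active sites within $\ell$ of $P$. It has diameter at most $3\ell$.

If $|P^+|>\Lambda^32^i$, then $P^+$ has a subset of diameter at most $\ell/2$ with at least $2^i$ sites. In that case replace $P$ by this subset, halve $\ell$, and repeat. The repetition stops, because $|P^+|\le1$ once $\ell$ is small enough. The final set $P^+$ lies within $2Kg+4Kg(1+\frac12+\cdots)=10Kg$ of $u$. By \eqref{eq:clear}, it is more than $g$ away from all existing blocks.

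One of the $K$ shells
\[
\{v\in R:\ j\ell/K<d(v,P)\le(j+1)\ell/K\},\qquad j=0,\dots,K-1,
\]
has at most $\Lambda^32^i/K$ sites. Discard it, make $B=\{v\in R:d(v,P)\le j\ell/K\}$ a heavy block of level $i$, and add one of its sites to $M$. Then (b) holds, $2^i\le|B|\le\Lambda^32^i$, and at most $\Lambda^3|B|/K$ sites have been discarded.

Repeat Step 1 as long as possible. Afterwards,
\begin{equation}\label{eq:sparse}
\text{every set of remote sites of diameter at most $2Kg$ has fewer than $2^i$ elements.}
\end{equation}
Let $M_i$ be the set of markers at this point.

\emph{Step 2: separating the remote sites.} Consider the $K$ shells
\[
\{v\in R:\ (14K+j)g<d(v,M_i)\le(14K+j+1)g\},\qquad j=0,\dots,K-1.
\]
They consist of remote sites and lie in $|M_i|$ sets of diameter at most $30Kg$. By \eqref{eq:sparse} they contain at most $\Lambda^42^i|M_i|$ sites in all. Discard the smallest shell, and let $O$ be the set of active sites beyond it. If $M_i$ is empty, this means $O=R$. All sites of $O$ are remote, and $d(O,R\setminus O)>g$.

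\emph{Step 3: light blocks.} While $O$ is nonempty, choose a largest subset $P\subseteq O$ of diameter at most $Kg$. By \eqref{eq:sparse}, $|P|<2^i$. The sites of $O$ within $Kg$ of $P$ form a set of diameter at most $3Kg$, so by maximality there are at most $\Lambda^2|P|$ of them. Thus for some $j\in\{0,\dots,K-1\}$ the shell $\{v\in O:jg<d(v,P)\le(j+1)g\}$ has at most $\Lambda^2|P|/K$ sites.

Discard this shell, make $B=\{v\in O:d(v,P)\le jg\}$ a light block of level $i$, and remove both from $O$ and $R$. Then (a) holds, $|B|\le\Lambda^22^i$, and at most $\Lambda^2|B|/K$ sites have been discarded. By \eqref{eq:clear}, $B$ is more than $g$ away from all earlier blocks.

\emph{Counting.} Let $A$ be the active set after level $0$. Claims (i) and (ii) have been checked. A marker created at level $i$ belongs to its own block of at least $2^i$ sites, so
\[
\sum_{i=0}^I2^i|M_i|\le2\sum_{B\text{ heavy}}|B|\le2p .
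\]
The number of discarded sites is therefore at most $(\Lambda^3+2\Lambda^4)p/K\le\eta p$, which is (iii). After level $i$, every active site lies within $15Kg_i$ of $M_i$. Hence $N(A,g_i)\le(60K)^D|M_i|$, and (iv) follows. \qed

\subsection{Proof of Theorem \ref{thm:main}, Part 1}
We first show that the block marginals control the joint law. Let $\tilde F_B$ and $\tilde G_B$ be the laws of $\tilde X_B$ and $\tilde Y_B$. For a block $B$ of level $i$ and $t=h2^i$, the choice of $h_0$ gives
\begin{equation}\label{eq:size}
|B|\le q^{|B|}\le e^{t/8}.
\end{equation}

\begin{lemma}\label{lem:local}
Let $T$ and $h\ge h_0$ be any positive integers with $S_T(\varepsilon/4)\ge C_1h$. Then $T\ge h$, and for every $(F,G)\in H_A(\varepsilon,\Ma)$ the blocks of Section \ref{sec:test} satisfy
\[
\frac1p\sum_j|B_j|\,\TV(\tilde F_{B_j},\tilde G_{B_j})\ge\frac\varepsilon4\qquad\text{and}\qquad\ED^k(F,G)\ge\frac{\varepsilon^2}4 .
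\]
\end{lemma}

\begin{proof}
We have $T\ge S_T(\varepsilon/4)\ge h$. Since $T<h2^{I+1}$, the set $A$ of Proposition \ref{prop:pack} satisfies
\[
\sum_{t=1}^TN(A,r_t)\le hp+\sum_{i=0}^Ih2^iN(A,g_i)<C_1hp .
\]
By \eqref{eq:S}, $|A|<\varepsilon p/4$. So at most $\varepsilon p/2$ sites lie outside the blocks.

For any value $z$ of a discrete variable $\xi$, we have $E|P(\xi=z\mid\zeta)-P(\xi=z)|\le2\alpha(\xi,\zeta)$. If $\xi$ takes at most $\nu$ values, its conditional and unconditional laws therefore have expected total variation distance at most $\nu\,\alpha(\xi,\zeta)$. Take $\xi=\tilde X_{B_j}$, and let $\zeta$ consist of the earlier discretized blocks. By Proposition \ref{prop:pack}(ii) and \eqref{eq:size}, the expected distance is at most $e^{-7h/8}\le\varepsilon/16$. The same holds for $Y$.

Now generate the pairs $(\tilde X_{B_j},\tilde Y_{B_j})$ in order. At each step use a maximal coupling of the two conditional laws, each given its own earlier blocks. Both sequences have the correct law, and the triangle inequality gives
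\[
P(\tilde X_{B_j}\ne\tilde Y_{B_j})\le\TV(\tilde F_{B_j},\tilde G_{B_j})+\varepsilon/8 .
\]
Complete this to a coupling of $X$ and $Y$ by drawing each from its conditional law given its discretized blocks. If $\tilde x_u=\tilde y_u$, then $|x_u-y_u|\le\varepsilon/8$. Hence
\[
\varepsilon\le W(F,G)\le\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon8+\frac1p\sum_j|B_j|\,\TV(\tilde F_{B_j},\tilde G_{B_j}),
\]
which is the first inequality. For the second, identify the block laws with their probability vectors. Then \eqref{eq:k} and two applications of the Cauchy--Schwarz inequality give
\[
\ED^k(F,G)=\frac1p\sum_j|B_j|\,q^{|B_j|}\|\tilde F_{B_j}-\tilde G_{B_j}\|_2^2\ge\frac4p\sum_j|B_j|\,\TV(\tilde F_{B_j},\tilde G_{B_j})^2\ge\frac{\varepsilon^2}4 .\qedhere
\]
\end{proof}

The next lemma is a two-moment argument of the kind developed in \cite{KBW}.

\begin{lemma}\label{lem:perm}
Let $n$ be admissible and $\Delta=\ED^k(F,G)>0$. Suppose $k(X,X')$, $k(X,Y)$ and $k(Y,Y')$ have variance at most $v$. Then the permutation test fails to reject with probability at most $C'_\tau v/(n\Delta^2)$, where $C'_\tau$ depends only on $\tau$.
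\end{lemma}

\begin{proof}
Suppose $\Gamma$ moves $w$ observations from each group to the other. Counting pairs, as in \cite[Theorem 3.1]{ZS}, gives $E[\ED^k_n(\Gamma\mathbf Z)]=f(w)\Delta$, where
\[
f(w)=1-\frac{(4n-2)\,w(n-w)}{n^2(n-1)}\le\Big(1-\frac{2w}n\Big)^2 .
\]
For a uniform permutation, $w$ is hypergeometric and $E(1-2w/n)^2=1/(2n-1)$. Also, $f(w)<1$ except with probability $2/\binom{2n}n<\tau$. Hence there is $c=c(\tau)>0$ such that $P(f(w)>1-c)\le\tau-c$ for all admissible $n$. Indeed, Markov's inequality covers all large $n$, and only finitely many others remain.

For fixed $\Gamma$, the statistic is a weighted sum of distances over unordered pairs. The absolute weights sum to $4$, and those involving any one observation sum to $4/n$. Disjoint pairs are independent, so the variance is at most $32v/n$. If $f(w)\le1-c$, Chebyshev's inequality yields
\[
P\big(\ED^k_n(\Gamma\mathbf Z)\ge\ED^k_n(\mathbf Z)\big)\le\frac{128v}{nc^2\Delta^2}.
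\]
If the test does not reject, more than a fraction $c$ of all permutations satisfy both $f(w)\le1-c$ and $\ED^k_n(\Gamma\mathbf Z)\ge\ED^k_n(\mathbf Z)$. Markov's inequality gives the claim with $C'_\tau=128/c^3$.
\end{proof}

It remains to bound $v$. Let $Z$ and $Z'$ be independent with laws in $\Ma$. Let $k_i$ be the part of $k(Z,Z')$ coming from blocks of level $i$, and put $t=h2^i$. These blocks are more than $r_t$ apart, so by (F1) their indicators have covariances at most $2e^{-t}$. With \eqref{eq:size}, this gives
\[
\var(k_i)\le e^{t/4}\big(e^{t/8}/p+2e^{-t}\big),\qquad\text{so}\qquad\sqrt{\var(k_i)}\le e^{t/4}p^{-1/2}+2e^{-t/4}.
\]
The values of $t$ are distinct integers between $h$ and $T$, and $np\ge e^T\ge e^h$. Summing over levels, we may take $v$ such that
\[
\sqrt{v/n}\le5e^{T/4}(np)^{-1/2}+10e^{-h/4}\le15e^{-h/4}.
\]
Lemmas \ref{lem:local} and \ref{lem:perm} now prove part 1, with $C_\tau=3600\,C'_\tau$. \qed

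\subsection{Proof of Theorem \ref{thm:main}, Part 2}
The proof uses a random codebook, as in the soft covering arguments of \cite{Wyner,AW}. The local selectors are what make the correlations decay with distance.

Put $\lambda=2\cdot4^Ds/\delta\ge8$. In this subsection, $q$ is the least power of $16$ with $q\ge e^{36\lambda}$. Choose $A\subseteq V$ with $|A|\ge\delta p$ and $\sum_{t\le T}N(A,r_t)\le sp$.

\emph{Step 1: cells.} Take a maximal subset of $A$ whose points are more than $r_T/2$ apart, and assign each site of $A$ to a nearest such point. This partitions $A$ into cells of diameter at most $r_T$.

A set of diameter at most $r_T$ meets at most $4^D$ cells. To see this, note that the centers of those cells form a set of diameter at most $2r_T$. That set splits into at most $4^D$ sets of diameter at most $r_T/2$, and each of these contains at most one center. Consequently,
\[
\sum_C\sum_{t=1}^TN(C,r_t)\le4^Dsp ,
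\]
where $C$ ranges over the cells. Keep only the cells for which
\begin{equation}\label{eq:cell}
\sum_{t=1}^TN(C,r_t)\le\lambda|C| .
\end{equation}
The other cells contain at most $4^Dsp/\lambda=\delta p/2$ sites, so the kept cells contain at least $\delta p/2$.

Fix a kept cell $C$, and write $c=|C|$ and $b=q^{c/8}$. By \eqref{eq:cell}, $\lambda c\ge T\ge1$. It follows that
\begin{equation}\label{eq:b}
b\ge e^{2T}\ge np,\qquad b\ge2^c,\qquad b\ge e^{36}.
\end{equation}

\emph{Step 2: the law on one cell.} For each $t\le T$, partition $C$ into $N(C,r_t)$ pieces of diameter at most $r_t$, called pieces of rank $t$. Give each piece of each rank a \emph{selector} that is uniform on $\{1,\dots,81\}$. Let $\sigma_t(u)$ be the selector of the piece of rank $t$ containing $u$. Let the \emph{page} $\pi$ be uniform on $\{1,\dots,J\}$, where $J=q^{3c/4}=b^6$ is an integer. The page and all selectors are independent.

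A \emph{table} is a map
\[
\Phi:\{1,\dots,J\}\times C\times\{1,\dots,81\}^T\to\{1,\dots,q\}.
\]
Each table defines a random vector
\[
\xi_u=\Phi\big(\pi,u,\sigma_1(u),\dots,\sigma_T(u)\big),\qquad u\in C .
\]
The table is a parameter of this law. The page and the selectors are drawn afresh for each observation.

\begin{lemma}\label{lem:table}
Choose the entries of $\Phi$ independently and uniformly. With probability at least $1-b^{-6}$, the resulting law satisfies $\rho(\xi_U,\xi_{U'})\le e^{-t}$ for all $t\ge1$ and all $U,U'\subseteq C$ with $d(U,U')>r_t$.
\end{lemma}

\begin{proof}
Since $C$ has diameter at most $r_T$, we need only consider $t\le T$. The sets $U$ and $U'$ are disjoint, so by symmetry we may assume $1\le|U|\le c/2$.

Fix such $U$ and $t$. Let $\sigma$ consist of the selectors of the pieces of rank at most $t$ that meet $U$, and let $\omega$ consist of all other selectors. No piece of rank at most $t$ meets both $U$ and a set $U'$ with $d(U,U')>r_t$. For every such $U'$, therefore,
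\begin{equation}\label{eq:private}
\xi_{U'}\text{ is a function of }(\pi,\omega).
\end{equation}

Let $\mathcal H$ be the space of real functions on $\{1,\dots,q\}^U$ with mean zero under the uniform law, equipped with the $L^2$-norm $\|\cdot\|$ of that law. Its dimension is at most $q^{|U|}\le b^4$. For each page $j$, define a quadratic form on $\mathcal H$ by
\[
Q_j(f)=E_\omega\Big[\big(E_\sigma[f(\xi_U)\mid\pi=j,\omega]\big)^2\Big].
\]
This form depends only on page $j$ of the table, so $Q_1,\dots,Q_J$ are independent. Moreover,
\[
0\le Q_j(f)\le\max f^2\le b^4\|f\|^2 .
\]

We next average over the table. Let $\xi'_U$ be read with the same page $j$ and the same $\omega$, but with an independent copy $\sigma'$ of $\sigma$. Then $E_\Phi Q_j(f)=E[f(\xi_U)f(\xi'_U)]$. Let $U_0$ be the set of sites in $U$ whose selectors of ranks $1,\dots,t$ all agree in $\sigma$ and $\sigma'$. Each site of $U$ belongs to $U_0$ with probability $81^{-t}$.

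Condition on all selectors, leaving the table random. Then $\xi_U$ is uniform. The vector $\xi'_U$ equals $\xi_U$ on $U_0$ and has fresh independent uniform entries elsewhere. Write $f=\sum_{\emptyset\ne S\subseteq U}f_S$ for the orthogonal Hoeffding decomposition under the uniform law. We obtain
\[
E_\Phi Q_j(f)=\sum_{\emptyset\ne S\subseteq U}P(S\subseteq U_0)\,\|f_S\|^2\le81^{-t}\|f\|^2 .
\]
Since $81>4e^3$, we may apply (F2) with $x=Je^{-2t}/2$ and $R=b^4$. By \eqref{eq:b}, $x/R\ge b/2$. Thus, except with probability at most $b^42^{-b/2}$,
\begin{equation}\label{eq:Q}
\frac1J\sum_{j=1}^JQ_j(f)\le\frac12e^{-2t}\|f\|^2\qquad\text{for all }f\in\mathcal H .
\end{equation}

For each $z\in\{1,\dots,q\}^U$, the probability $P(\xi_U=z)$ is an average over pages of $J$ independent variables in $[0,1]$ with mean $q^{-|U|}\ge b^{-4}$. By the scalar Chernoff bound, except with probability at most $b^4e^{-b^2/8}$,
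\begin{equation}\label{eq:marg}
P(\xi_U=z)\ge\tfrac12q^{-|U|}\qquad\text{for all }z .
\end{equation}
There are at most $2^c\le b$ sets $U$ and at most $T\le b$ values of $t$. Hence \eqref{eq:Q} and \eqref{eq:marg} hold for all of them, except with probability at most $2b^6e^{-b/8}\le b^{-6}$.

Fix a table for which they hold, and let $f\in\mathcal H$. By \eqref{eq:marg},
\[
\var f(\xi_U)=\min_aE\big(f(\xi_U)-a\big)^2\ge\tfrac12\|f\|^2 .
\]
By \eqref{eq:private} and \eqref{eq:Q},
\[
\var\big(E[f(\xi_U)\mid\xi_{U'}]\big)\le E\big(E[f(\xi_U)\mid\pi,\omega]\big)^2=\frac1J\sum_jQ_j(f)\le e^{-2t}\,\var f(\xi_U).
\]
Every function on $\{1,\dots,q\}^U$ is a constant plus an element of $\mathcal H$. Therefore $\rho(\xi_U,\xi_{U'})\le e^{-t}$.
\end{proof}

\emph{Step 3: the alternative.} Given one table for each kept cell, generate the vectors $\xi$ independently across cells. On these cells set $y_u=(\xi_u-\zeta_u)/q$, where the $\zeta_u$ are independent and uniform on $[0,1]$. At all other sites let the $y_u$ be independent and uniform. Denote the law of $Y$ by $G$. Call a table \emph{good} if it satisfies the conclusion of Lemma \ref{lem:table}. If all tables are good, then $G\in\Mr$ by (F1).

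\emph{Step 4: separation.} Fix any tables and a kept cell of size $c$. By \eqref{eq:cell} and $\log q\ge36\lambda$, the vector $\xi$ takes at most
\[
J\cdot81^{\lambda c}\le q^{7c/8}
\]
values. So $Y_C$ lies in a union of that many cubes of side $1/q$.

A point within $L^1$-distance $c/q$ of one such cube is within $3c/(2q)$ of its center. These points have volume at most $(3c/q)^c/c!\le(3e/q)^c$. The corresponding volume for the whole union is at most $(3e\,q^{-1/8})^c\le1/2$. Under any coupling of $X\sim F_0$ with $Y$, it follows that $E\|X_C-Y_C\|_1\ge c/(2q)$. Summing over the kept cells and using $q\le16e^{36\lambda}$,
\[
W(F_0,G)\ge\frac{\delta}{4q}\ge\delta e^{-37\lambda}=\delta\exp(-74\cdot4^Ds/\delta).
\]

\emph{Step 5: indistinguishability.} Choose all tables independently and uniformly, and then draw $Y_1,\dots,Y_n$ from $G$. Condition on the pages and selectors. If the $n$ pages are distinct in every cell, no table entry is read twice, so the sample has law $F_0^{\otimes n}$.

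There are at most $p$ cells. By \eqref{eq:b}, some page is repeated with probability at most $pn^2(np)^{-6}/2$. Conditioning all tables to be good changes the joint law by at most $p(np)^{-6}$ in total variation. Hence the average of $E_{F_0,G}[\phi]$ over good tables is at most
\[
E_{F_0,F_0}[\phi]+p(1+n^2/2)(np)^{-6}\le E_{F_0,F_0}[\phi]+\frac1{np}.
\]
At least one choice of good tables satisfies the same bound. \qed

\subsection{Proof of Corollaries \ref{cor:iff} and \ref{cor:lattice}}
If (a) holds, take $h=\lfloor S_T(\varepsilon/4)/C_1\rfloor\to\infty$ in part 1 of Theorem \ref{thm:main}. This gives (b). Next, (b) implies (c) because $\Mr\subseteq\Ma$. If (a) fails, then $S_T(\delta)\le s$ along a subsequence, for some fixed $\delta$ and $s\ge1$. Part 2 of the theorem then contradicts (c). This proves Corollary \ref{cor:iff}.

On the lattice, a divergent series gives (a) by \eqref{eq:lattice}, and $n=4$ is admissible because $2/70<0.05$. If the series converges and $n\le e^p$, then $T\le2p$. By \eqref{eq:lattice}, $S_T(1)\le2^D(2+\sum_{t\ge1}r_t^{-D})$. Part 2 of the theorem with $\delta=1$ completes the proof of Corollary \ref{cor:lattice}. \qed

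\subsection{Proof of Theorem \ref{thm:unknown}}
1. Use the constants in \eqref{eq:const}. By \eqref{eq:lattice}, there is $T_0$, not depending on $p$, with $S_{T_0}(\varepsilon/4)\ge C_1h_0$. Apply Lemma \ref{lem:local} with $T=T_0$ and $h=h_0$. Under any alternative, some set $B$ of at most $b_0=2^{3D}T_0$ coordinates has $\TV(\tilde F_B,\tilde G_B)\ge\varepsilon/4$. Some discretized pattern on $B$ then has probabilities under $F$ and $G$ that differ by at least $\gamma=\varepsilon/(2q^{b_0})$.

Reject if the two empirical frequencies differ by more than $\gamma/2$ for some pattern on some set of at most $b_0$ coordinates. This rule does not use positions, and it makes at most $(2pq)^{b_0}$ comparisons. By Hoeffding's inequality, both error probabilities are at most $2(2pq)^{b_0}e^{-n\gamma^2/4}$. This is at most $1/p$ when $n\ge C\log p$ and $C$ is large enough.

2. We use the parity alternative of \cite[Example 4.4(ii)]{ZS}. Let $F$ be the law of independent fair bits. For large $p$, choose $m=\lfloor p/6\rfloor$ disjoint triples of consecutive sites along the first axis. Let $G$ be $F$ conditioned on every triple having even parity. Each triple has diameter $2\le r_1$, so $F,G\in\Mr$. Under $F$ each triple is odd with probability $1/2$. Therefore $W(F,G)\ge m/(2p)\ge1/13$ for large $p$.

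Rearrange the coordinates uniformly at random. This leaves $F$ unchanged. The second sample becomes a random ordering of $p$ columns in $\mathbb F_2^n$, among which $m$ planted triples sum to zero. Let $P_j$ be the corresponding law with $j$ planted triples, so that $P_0$ is the null law.

Fix $j<m$ and put $p'=p-3j\ge p/2$. The laws $P_j$ and $P_{j+1}$ arise from the laws on $p'$ columns with no planted triple and with one, by appending $j$ independent planted triples and reshuffling. The likelihood ratio for one planted triple is the average of $2^n\,\mathbb I\{\text{the three columns sum to zero}\}$ over all $\binom{p'}3$ triples. Under the null these terms are pairwise independent, because distinct triples give linearly independent forms over $\mathbb F_2$. The ratio thus has variance at most $2^n/\binom{p'}3$. By the triangle inequality,
\[
\TV(P_0,P_m)\le m\,\Big\{2^n\Big/\binom{\lceil p/2\rceil}3\Big\}^{1/2}=O\big(\sqrt{2^n/p}\big)=o(1).
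\]
The power averaged over rearrangements is therefore at most $\tau+o(1)$, and so is the power for at least one rearrangement. \qed

\end{document}
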